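\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\gt}{\hat{x}}
\newcommand{\sn}[1]{\|#1\|_{\Sigma-\Sigma}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The optimal linear rate for the recovery of low-dimensional models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast an element of a low-dimensional model can be computed from linear measurements. Traonmilin, Aujol and Guennec proved that generalized projected gradient descent converges with rate $\delta\beta$, where $\delta$ is a restricted isometry constant of the measurements and $\beta$ is a restricted Lipschitz constant of the projection. This gives $2\delta$ for general models and $1.618\,\delta$ for sparse vectors. Under the same hypothesis on the measurements, we show that a symmetric, over-relaxed projected gradient descent has rate $\delta/\sqrt{1-\delta^2}$ per gradient evaluation on every closed model. In the worst case, no deterministic method based on products with the measurement matrix and its adjoint does better. We also show that the rate $\delta\beta$ can be strictly improved for every model and every projection. For sparse vectors, we construct a shrinkage operator with rate $1.099\,\delta$. It extends linear recovery from $\delta<0.618$ to $\delta<\sqrt{2\sqrt2-2}\approx0.910$, and this threshold is optimal for dimension-free rates in the same class of methods.
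\end{abstract}

\section{Introduction}

Let $\Sigma\subset\bC^N$ be a nonempty closed set, the model, and let $\gt\in\Sigma$ be observed through
\begin{equation}\label{eq:obs}
y=A\gt,\qquad A\in\bC^{m\times N}.
\end{equation}
Typically $A$ is not injective and $\Sigma$ is a non-convex set, such as a set of sparse vectors, a set of low-rank matrices or a union of subspaces. Many recovery algorithms alternate between a step that uses $\Sigma$ and the gradient step
\[
T(x):=x-\mu A^H(Ax-y),\qquad \mu>0 .
\]

Traonmilin, Aujol and Guennec \cite{TAG} analyze generalized projected gradient descent (GPGD), defined by $x_{n+1}=T(P(x_n))$ for a map $P$ with values in $\Sigma$. Their main theorem \cite[Theorem 2.1]{TAG} states that
\begin{equation}\label{eq:TAG}
\|x_n-\gt\|\le(\delta\beta)^n\|x_0-\gt\|,
\end{equation}
where $\delta$ is the restricted isometry constant of $\mu A^HA$ and $\beta$ is the restricted Lipschitz constant of $P$ (Definitions~\ref{def:ric} and~\ref{def:lip}). They then optimize $\beta$. The orthogonal projection always has $\beta\le2$, and this bound is sharp. For $k$-sparse vectors, hard thresholding has $\beta\le(1+\sqrt5)/2$, and no projection has $\beta<1.567$ when $3\le k<N$ \cite[Theorems 3.2 and 3.3]{TAG}. They ask whether algorithms outside the GPGD class can be faster \cite[Section 4.3]{TAG}. We address the following form of this question:

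\begin{center}
\emph{Given $\delta$, what is the best linear rate that a first-order method\\ can guarantee for the recovery of a low-dimensional model?}
\end{center}

\subsection{Symmetric projected gradient descent}

Let $P_\Sigma^\perp(z)$ be any nearest point to $z$ in $\Sigma$. We call symmetric projected gradient descent the iteration
\begin{equation}\label{eq:alg}
z_{n+1}=\frac{T\big(P_\Sigma^\perp(T(z_n))\big)-\delta^2z_n}{1-\delta^2}.
\end{equation}
A gradient step is taken on each side of the projection, and the result is pushed away from $z_n$. One iteration costs two gradients and one projection, so it should be compared with two iterations of GPGD. Its rate per gradient will be
\[
\rho(\delta):=\frac{\delta}{\sqrt{1-\delta^2}} .
\]

\subsection{A minimax notion of optimal algorithm}\label{sec:minimax}

A \emph{first-order method with $n$ rounds} is a deterministic procedure that knows $\Sigma$, $\delta$, $y$ and an initial point $z_0$. In round $j$, it chooses $v_j$ and receives $Av_j$, then chooses $w_j$ and receives $A^Hw_j$. After $n$ rounds it returns a vector $z$. Its choices may depend on all previous answers, and its other computations are free. An evaluation of $T$ costs one round, so this class contains GPGD with any projection, as well as its variants with momentum or memory.

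Normalizing $\mu=1$, we define the optimal error after $n$ rounds by
\[
E_n(\delta):=\sup_{\Sigma,\,z_0}\ \inf_{\text{methods}}\ \sup_{A,\,\gt}\ \frac{\|z-\gt\|}{\|z_0-\gt\|}.
\]
The dimensions are arbitrary, $\gt$ ranges over $\Sigma\setminus\{z_0\}$, and $A$ ranges over the matrices for which $A^HA$ has restricted isometry constant at most $\delta$. The results of \cite{TAG} give $E_n(\delta)\le(2\delta)^n$.

\subsection{Contributions}

All our results use the hypothesis of \cite{TAG} on $A$.
\begin{itemize}
\item In Section~\ref{sec:upper}, we prove that \eqref{eq:alg} has rate $\rho(\delta)$ per round on every closed model and is stable to noise. The rate $2\delta$ for $\delta<1/2$ thus becomes $\rho(\delta)$ for $\delta<1/\sqrt2$. We also prove that whenever $0<\delta\beta<1$, a rate strictly smaller than $\delta\beta$ is attainable.

\item In Section~\ref{sec:lower}, we prove a matching lower bound on finite unions of lines. Together, the two bounds give the exact value
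\begin{equation}\label{eq:exact}
E_{2n}(\delta)=\min\big(1,\rho(\delta)\big)^{2n}\qquad\text{for all }n\ge1,\ 0<\delta<1 .
\end{equation}

\item In Section~\ref{sec:sparse}, we replace hard thresholding by an explicit shrinkage operator and obtain the rate $\gamma\delta$ for sparse recovery, where $\gamma=\sqrt{(1+\sqrt2)/2}\approx1.099$. For $\delta>1/\gamma\approx0.910$, we show that every first-order method needs a number of rounds at least proportional to the sparsity.
\end{itemize}

\subsection{Related work}

The bound \eqref{eq:TAG} was extended to noise and modeling errors in \cite{JTN,JTA} and to a variant of regularization by denoising in \cite{TA}. None of these works improves the rate $\delta\beta$.

Projected gradient descent was analyzed under the classical restricted isometry property (RIP) in \cite{GK} for sparse vectors and in \cite{B} for unions of subspaces. Oymak, Recht and Soltanolkotabi \cite{ORS} treat general non-convex sets, with a factor $2$ in the rate. The golden ratio bound for hard thresholding appears in \cite{SL,ZL}. Under the hypothesis of \cite{TAG}, the arguments of \cite{ORS} and \cite{ZL} can also be applied to two consecutive gradient steps. This gives the rates $\sqrt2\,\delta$ and $1.272\,\delta$ per round, and our rates are smaller than these as well. Liu and Barber \cite{LB} optimize thresholding operators with sparse output for a different criterion.

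The threshold $1/\gamma$ has a known counterpart for $\ell^1$ minimization, due to Cai and Zhang \cite{CZ} and to Davies and Gribonval \cite{DG} (see Section~\ref{sec:disc}). Our sparse lower bound uses the kernel vector of \cite{DG}.

Several of our tools are classical. Gradient steps on both sides of a proximal step appear in Tseng's method \cite{Ts}, and over-relaxation is known to accelerate alternating projections between subspaces \cite{BBN}. The atomic norm of a model is used in \cite{TG}, and that of its secant set in \cite{TA}. For sparse vectors it is a $k$-support norm \cite{AFS}, and we use its weighted formulation \cite{MPS}. The general lower bound builds on the resisting oracle of Nemirovski and Yudin \cite{NY} and on Nesterov's tridiagonal quadratic \cite{N}. The usual rotation argument is not available here, because the method knows $\Sigma$.

\subsection{Notation, definitions and preliminaries}

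We write $\|\cdot\|$ for the Euclidean norm and $\langle u,v\rangle=\mathrm{Re}(u^Hv)$. The notation $u\perp v$ means $u^Hv=0$. The Hermitian matrix $M:=I-\mu A^HA$ satisfies $T(x)-\gt=M(x-\gt)$ under \eqref{eq:obs}. The next two definitions are those of \cite{TAG}.

\begin{definition}[Restricted isometry constant]\label{def:ric}
The restricted isometry constant (RIC) $\delta_\Sigma(B)$ is the smallest $\delta$ such that $\|(I-B)s\|\le\delta\|s\|$ for all $s$ in the secant set $\Sigma-\Sigma$.
\end{definition}

\begin{definition}[Restricted Lipschitz projection]\label{def:lip}
A map $P:\bC^N\to\Sigma$ is restricted $\beta$-Lipschitz if $\|P(z)-x\|\le\beta\|z-x\|$ for all $z\in\bC^N$ and $x\in\Sigma$.
\end{definition}

For a set-valued projection we fix any selection. A restricted Lipschitz projection fixes every point of the closure of $\Sigma$, so the closedness of $\Sigma$ is implicit in \eqref{eq:TAG}. Throughout, $\delta$ is a positive upper bound on $\delta_\Sigma(\mu A^HA)$.

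We will use maps whose values may lie outside $\Sigma$. We measure their error with the secant norm
\[
\sn{v}:=\sup\{\langle w,v\rangle:\ \langle w,s\rangle\le\|s\|\text{ for all }s\in\Sigma-\Sigma\}\in[0,+\infty].
\]
This function is convex and lower semicontinuous. It satisfies $\sn{v}\ge\|v\|$, with equality on $\Sigma-\Sigma$. For a unit vector $g$, the vector $w=Mg/\delta$ is admissible in the supremum. Hence
\begin{equation}\label{eq:ext}
\|Mv\|\le\delta\sn{v}\qquad\text{for all }v\in\bC^N .
\end{equation}

\begin{definition}[Denoiser]\label{def:den}
A map $D:\bC^N\to\bC^N$ is a $\beta$-denoiser for $\Sigma$ if $\sn{D(z)-x}\le\beta\|z-x\|$ for all $z\in\bC^N$ and $x\in\Sigma$.
\end{definition}

Every restricted $\beta$-Lipschitz projection is a $\beta$-denoiser. By \eqref{eq:ext}, every $\beta$-denoiser satisfies
\begin{equation}\label{eq:onestep}
\|T(D(z))-\gt\|\le\delta\beta\|z-\gt\| .
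\end{equation}

\section{On faster linear recovery of general models}\label{sec:upper}

The proof of \eqref{eq:TAG} does not use the fact that $M$ is Hermitian. Both results of this section come from this fact.

\subsection{Linear recovery with the orthogonal projection}

We begin with the main theorem, stated with measurement noise.

\begin{theorem}[Linear recovery of closed models]\label{th:main}
Let $\Sigma$ be closed and suppose $\delta_\Sigma(\mu A^HA)\le\delta<1/\sqrt2$. Let $y=A\gt+e$ with $\gt\in\Sigma$. For every $z_0\in\bC^N$, the iterates \eqref{eq:alg} satisfy
\[
\|z_n-\gt\|\le\rho(\delta)^{2n}\|z_0-\gt\|+\frac{1+2\delta}{1-2\delta^2}\,\|\mu A^He\| .
\]
\end{theorem}

\begin{proof}
Set $\nu=\mu A^He$, $\zeta=z_n-\gt$ and $\xi=P_\Sigma^\perp(T(z_n))-\gt$. We have $T(z_n)-\gt=M\zeta+\nu$. Since $\gt\in\Sigma$, the nearest point property gives $\|\xi-M\zeta-\nu\|\le\|M\zeta+\nu\|$. We expand the square and move $M$ across the inner product:
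\begin{equation}\label{eq:key}
\|\xi\|^2\le2\langle\zeta,M\xi\rangle+2\|\nu\|\|\xi\| .
\end{equation}
As $\xi\in\Sigma-\Sigma$, we have $\|M\xi\|\le\delta\|\xi\|$. In particular, \eqref{eq:key} implies $\|\xi\|\le2\delta\|\zeta\|+2\|\nu\|$. Using \eqref{eq:key} again,
\begin{align*}
\|M\xi-\delta^2\zeta\|^2
&\le\delta^2\big(\|\xi\|^2-2\langle\zeta,M\xi\rangle\big)+\delta^4\|\zeta\|^2\\
&\le2\delta^2\|\nu\|\|\xi\|+\delta^4\|\zeta\|^2
\le\big(\delta^2\|\zeta\|+2\delta\|\nu\|\big)^2 .
\end{align*}
By \eqref{eq:alg}, $(1-\delta^2)(z_{n+1}-\gt)=M\xi-\delta^2\zeta+\nu$. Therefore
\[
\|z_{n+1}-\gt\|\le\rho(\delta)^2\|z_n-\gt\|+\frac{1+2\delta}{1-\delta^2}\|\nu\| .
\]
Summing the geometric series gives the result.
\end{proof}

We have $\rho(\delta)<\sqrt2\,\delta$ on the whole range of the theorem, so it improves \eqref{eq:TAG} for every $\beta\ge\sqrt2$. The noise constant is also smaller than the constant $1/(1-2\delta)$ that \cite{JTA} gives for $\beta=2$.

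\subsection{A strict improvement for every restricted Lipschitz constant}

When $\beta$ is close to $1$, the product $\delta\beta$ may be smaller than $\rho(\delta)$. It can still be improved. The next lemma provides a substitute for \eqref{eq:key}.

\begin{lemma}\label{lem:select}
Suppose $\Sigma$ has a $\beta$-denoiser $D$, and let $b,t>0$ satisfy $\beta^2(b+t^2)\le(b+t)^2$. For every $z\in\bC^N$ there is a vector $u=:D'(z)$ such that
\begin{equation}\label{eq:mixed}
\sn{u-x}^2\le2t\langle z-x,u-x\rangle+b\|z-x\|^2\qquad\text{for all }x\in\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_x(u)$ be the left side of \eqref{eq:mixed} minus the right side. Each $\phi_x$ is convex and has compact sublevel sets. By the finite intersection property, it suffices to show that for $x_1,\dots,x_p\in\Sigma$ and $\varepsilon>0$, some $u$ satisfies $\phi_{x_i}(u)\le\varepsilon$ for all $i$.

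Suppose not. Then the nonempty convex set $\{a\in\bR^p:\ \exists u,\ \forall i,\ a_i\ge\phi_{x_i}(u)\}$ can be separated from $(-\infty,\varepsilon)^p$. This gives weights $\pi_i\ge0$ of sum one such that $\sum_i\pi_i\phi_{x_i}(u)\ge\varepsilon$ whenever all the $\phi_{x_i}(u)$ are finite.

Let $\bar x=\sum_i\pi_ix_i$ and $V=\sum_i\pi_i\|x_i-\bar x\|^2$. Take $u=D(\bar x)$, and set $d=u-\bar x$ and $h=z-\bar x$. All the $\phi_{x_i}(u)$ are finite, and
\[
V+\|d\|^2=\sum_i\pi_i\|u-x_i\|^2\le\sum_i\pi_i\sn{u-x_i}^2\le\beta^2V .
\]
It follows that
\begin{align*}
\sum_i\pi_i\phi_{x_i}(u)&\le(\beta^2-2t-b)V-2t\langle h,d\rangle-b\|h\|^2\\
&\le(\beta^2-2t-b)V+\frac{t^2}{b}\|d\|^2
\le\frac Vb\big(\beta^2(b+t^2)-(b+t)^2\big)\le0,
\end{align*}
a contradiction.
\end{proof}

\begin{theorem}[The rate $\delta\beta$ is never optimal]\label{th:strict}
Suppose $\Sigma$ has a restricted $\beta$-Lipschitz projection, or more generally a $\beta$-denoiser $D$, with $\beta\ge1$ and $\delta\beta<1$. There is an iteration using two rounds per step such that, whenever $\delta_\Sigma(\mu A^HA)\le\delta$ and $y=A\gt$ with $\gt\in\Sigma$,
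\[
\|z_n-\gt\|\le\left(\frac{\delta\beta}{\sqrt{1+(1-\delta^2\beta^2)^2/(4\beta^2)}}\right)^{2n}\|z_0-\gt\| .
\]
\end{theorem}

\begin{proof}
Set
\[
q=\delta^2\beta^2,\qquad\lambda=\frac{1-q}{2\beta^2},\qquad S=\frac{\beta^2(1-\lambda)}{1-\beta^2\lambda^2},\qquad t=\lambda S,\qquad b=(1-\lambda)S .
\]
Then $b,t>0$ and $\beta^2(b+t^2)=S^2=(b+t)^2$, so Lemma~\ref{lem:select} provides $D'$. Since $\lambda\le\beta^{-2}$, we have $(\beta^2-1)/(1-\lambda)\le\beta^2$, and thus
\begin{equation}\label{eq:gain}
\frac{\beta^2(1-t\delta^2)}{S}=1+(1-q)\lambda-\frac{(\beta^2-1)\lambda^2}{1-\lambda}\ge1+\frac{(1-q)^2}{4\beta^2}.
\end{equation}
In particular $t\delta^2<1$. The iteration is
\[
u=D(z_n),\qquad u'=D'(T(u)),\qquad z_{n+1}=\frac{T(u')-t\delta^2u}{1-t\delta^2}.
\]
Let $\xi=u-\gt$ and $\xi'=u'-\gt$. By \eqref{eq:ext} and \eqref{eq:mixed},
\[
\|M\xi'\|^2\le\delta^2\big(2t\langle M\xi,\xi'\rangle+b\|M\xi\|^2\big)\le2t\delta^2\langle\xi,M\xi'\rangle+b\delta^4\sn{\xi}^2 .
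\]
Hence $\|M\xi'-t\delta^2\xi\|^2\le\delta^4(b+t^2)\sn{\xi}^2\le\delta^4S^2\|z_n-\gt\|^2$. This means that
\[
\|z_{n+1}-\gt\|\le\frac{\delta^2S}{1-t\delta^2}\|z_n-\gt\|,
\]
and \eqref{eq:gain} concludes the proof.
\end{proof}

\begin{remark}
The map $D'$ depends only on $\Sigma$, $\beta$ and $\delta$. It is defined by a convex feasibility problem, and we make no claim on the cost of solving it. The cost of the projection is left aside in \cite{TAG} as well.
\end{remark}

\section{On the optimality of the rate}\label{sec:lower}

In this section $\mu=1$. We build a model indexed by the leaves of a tree, on which each round reveals only one level of the path to the unknown.

\subsection{A union of lines indexed by a tree}

Fix $r\in(0,1)$, $R>0$ and integers $K,L\ge2$. Set
\[
\delta_0=\frac{r}{\sqrt{1+r^2}},\qquad\tau_j=\Big(\sum_{i=j}^Lr^{2i}\Big)^{1/2},\qquad\tau_{L+1}=0 ,
\]
so that $\rho(\delta_0)=r$. A \emph{node} is a word of length at most $L$ on $K$ letters, and a \emph{leaf} is a word of length $L$. We write $\omega|j$ for the prefix of length $j$ of $\omega$. The ambient space has an orthonormal basis made of a vector $e_*$ and one vector $e_\nu$ for each node $\nu$, including the empty word. For each leaf $\omega$, define
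\[
z_0=Re_*,\qquad x_\omega=z_0+\sum_{j=1}^Lr^je_{\omega|j},\qquad\text{and let}\quad\Sigma=\bigcup_\omega\bC x_\omega .
\]
If two leaves $\omega',\omega''$ first differ at position $j$, then $\|x_{\omega'}-x_{\omega''}\|^2=2\tau_j^2$.

Given a leaf $\omega$, write $u_j=e_{\omega|j}$ for $0\le j\le L$. Let $A_\omega$ fix all the other basis vectors, and set
\[
A_\omega u_0=0,\qquad A_\omega u_j=\frac{u_{j-1}-ru_j}{\sqrt{1+r^2}}\quad(1\le j<L),\qquad A_\omega u_L=\frac{u_{L-1}}{\sqrt{1+r^2}} .
\]
A telescoping sum shows that $A_\omega x_\omega=z_0+\delta_0e_\emptyset=:y$, which does not depend on $\omega$.

\begin{lemma}\label{lem:treeRIC}
For every leaf $\omega$, we have $\delta_\Sigma(A_\omega^HA_\omega)^2\le\delta_0^2+\tau_1^2/R^2$.
\end{lemma}

\begin{proof}
Let $M=I-A_\omega^HA_\omega$ and $a=r/(1+r^2)$. The model is orthogonal to $u_0$. The matrix $M$ vanishes on the basis vectors other than $u_0,\dots,u_L$. On $u_1,\dots,u_L$ it acts as the symmetric tridiagonal matrix $J$ whose only nonzero entries are $J_{i,i+1}=J_{i+1,i}=a$ and $J_{LL}=ar$.

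Let $t_j=\sum_{i\ge j}r^iu_i$. The coordinates of $Jt_j$ are $ar^j$ at index $j-1$ (if $j\ge2$), $ar^{j+1}$ at index $j$, $r^i$ at each index $i>j$, and zero elsewhere. Hence $\|Jt_j\|^2\le\delta_0^2r^{2j}+\tau_{j+1}^2$. Moreover,
\[
(1-2\delta_0^2)\tau_{j+1}^2=\frac{1-r^2}{1+r^2}\,\tau_{j+1}^2\le\frac{r^{2j+2}}{1+r^2}=\delta_0^2r^{2j}.
\]
Together these give $\|Jt_j\|^2\le2\delta_0^2\tau_j^2$.

Let $x',x''$ correspond to two leaves that first differ at position $j$. The coordinate of $x'-x''$ along $u_i$ vanishes for $i<j$ and has modulus at most $r^i$ for $i\ge j$. Since $J$ has nonnegative entries,
\[
\|M(x'-x'')\|\le\|Jt_j\|\le\delta_0\|x'-x''\| .
\]
In the same way, using $2\delta_0^2\le1$ and $\|x'+x''\|\ge2R$,
\[
\|M(x'+x'')\|\le2\|Jt_1\|\le2\tau_1\le(\tau_1/R)\|x'+x''\| .
\]
Every element of $\Sigma-\Sigma$ is a linear combination of $x'-x''$ and $x'+x''$ for such a pair. These two vectors are orthogonal, so the Cauchy--Schwarz inequality gives the result.
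\end{proof}

For a node $\nu$, let $H_\nu$ be the span of the vectors $e_{\nu'}$ where $\nu'$ strictly extends $\nu$. Let $\Pi_\nu$ be the orthogonal projection onto $\bC e_\nu\oplus H_\nu$. In the rest of this section, the constants in $O(\cdot)$ depend only on $r$, $R$ and $L$, and matrices are measured in operator norm.

\begin{lemma}\label{lem:hide}
Let $\nu$ be a node of length $j\ge1$ and $\omega$ a leaf extending $\nu$. Let $V$ be a subspace such that $\|\Pi_\nu v\|\le\varepsilon\|v\|$ for all $v\in V$.
\begin{enumerate}
\item For a unit vector $v\in V$, we have $A_\omega v=v+a+O(\varepsilon)$ and $A_\omega^Hv=v+a'+O(\varepsilon)$. Here $a$ depends only on $v$ and the parent of $\nu$, while $a'$ depends only on $v$ and $\nu$, and $a'\perp H_\nu$.
\item Suppose $\varepsilon$ is small enough in terms of $r,R,L$. For all $p_1\in V$ and $p_2\in H_\nu$, there is a vector $p\perp x_\omega$ whose orthogonal projections onto $V$ and $H_\nu$ are $p_1$ and $p_2$, with $\|p\|=O(\|p_1\|+\|p_2\|)$.
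\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A_\omega-I$ is a linear combination of the matrices $u_iu_i^H$ and $u_{i-1}u_i^H$, with coefficients independent of $\omega$. Since $|u_i^Hv|\le\varepsilon$ for $i\ge j$, the first item follows by discarding the terms that contain such a factor.

For the second item, let $g=v+\alpha x_\omega+h$ with $v\in V$, $\alpha\in\bC$ and $h\in H_\nu$. Looking at $e_\nu^Hg$ and at $(I-\Pi_\nu)g$, we get
\[
|\alpha|r^j\le\|g\|+\varepsilon\|v\|,\qquad(1-\varepsilon)\|v\|\le\|g\|+|\alpha|\|x_\omega\| .
\]
For small $\varepsilon$, this shows that $\|v\|$, $|\alpha|$ and $\|h\|$ are $O(\|g\|)$. The linear form $g\mapsto p_1^Hv+p_2^Hh$ is therefore well defined on $V+\bC x_\omega+H_\nu$ and has norm $O(\|p_1\|+\|p_2\|)$. We take for $p$ the vector that represents it.
\end{proof}

\subsection{A lower bound for first-order methods}

\begin{theorem}[Optimality of the rate]\label{th:lower}
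Let $0<\delta<1$, $0<s<\min(1,\rho(\delta))$ and $n\ge1$. There are a finite union of lines $\Sigma$ and a point $z_0\notin\Sigma$ with the following property. For every first-order method with $n$ rounds, there are $\gt\in\Sigma$ and $A$ with $\delta_\Sigma(A^HA)\le\delta$ such that the output $z$ of the method on $y=A\gt$ satisfies
\[
\|z-\gt\|\ge s^n\|z_0-\gt\| .
\]
\end{theorem}

\begin{proof}
Choose $r$ with $s<r<\min(1,\rho(\delta))$, so that $\delta_0<\delta$. Choose $R$ such that $\delta_1^2:=\delta_0^2+R^{-2}(1-r^2)^{-1}<\delta^2$. Since $\tau_{n+1}/\tau_1\to r^n$ as $L\to\infty$, we can choose $L>n$ with $\tau_{n+1}>s^n\tau_1$. The integer $K$ will be large, and we put $\varepsilon=\sqrt{2n/K}$. By Gram--Schmidt, we may assume that the $v_j$ are orthonormal and that the $w_j$ are orthonormal.

We give $y=z_0+\delta_0e_\emptyset$ to the method and choose the answers as it runs. We keep a set of candidate leaves and, for each candidate $\omega$, a matrix $B_\omega$ such that
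\begin{equation}\label{eq:inv}
B_\omega=A_\omega+O(\varepsilon),\qquad B_\omega x_\omega=y,\qquad B_\omega\text{ reproduces all the answers given so far.}
\end{equation}
After round $j$, the candidates are all the leaves extending a node $\nu_j$ of length $j$, and $\|\Pi_{\nu_j}v_i\|^2\le2/K$ for $i\le j$. Initially $\nu_0=\emptyset$ and $B_\omega=A_\omega$. We now describe round $j$, with $V=\mathrm{span}(v_1,\dots,v_j)$.

\medskip\noindent\textbf{Answer to $v_j$.}
Call a child $\nu$ of $\nu_{j-1}$ \emph{light} if $\|\Pi_\nu v_j\|^2\le2/K$. The projections $\Pi_\nu$ of distinct children have orthogonal ranges, so more than $K/2$ children are light. For a light child, $V$ satisfies the hypothesis of Lemma~\ref{lem:hide}. We keep the candidates that extend a light child, choose one of them, $\omega^*$, and answer $B_{\omega^*}v_j$.

Let $\omega$ be a remaining candidate and $d=(B_{\omega^*}-B_\omega)v_j$. By Lemma~\ref{lem:hide}(1), $d=O(\varepsilon)$. For $i<j$ we have $B_\omega^Hw_i=B_{\omega^*}^Hw_i$, so $d\perp w_i$. Let $p$ be given by Lemma~\ref{lem:hide}(2) with $p_1=v_j$ and $p_2=0$. We replace $B_\omega$ by $B_\omega+dp^H$. The new matrix gives the chosen answer on $v_j$. Its values on $v_1,\dots,v_{j-1},x_\omega$ are unchanged, and so are the values of its adjoint on $w_1,\dots,w_{j-1}$. Thus \eqref{eq:inv} still holds.

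\medskip\noindent\textbf{Answer to $w_j$.}
Fewer than $K/2$ children satisfy $\|\Pi_\nu w_j\|^2>2/K$. We choose a light child $\nu_j$ that is not among them, and we keep the candidates that extend it. Set $b_\omega=B_\omega^Hw_j$, and choose a new reference candidate $\omega^*$. By Lemma~\ref{lem:hide}(1) applied to $\bC w_j$, we have $b_\omega-b_{\omega^*}=O(\varepsilon)$, and the projection of $b_{\omega^*}$ onto $H_{\nu_j}$ is $O(\varepsilon)$. Lemma~\ref{lem:hide}(2) with $p_1=0$ then provides $b=b_{\omega^*}+O(\varepsilon)$ such that
\[
b-b_{\omega^*}\perp V,\qquad b-b_{\omega^*}\perp x_{\omega^*},\qquad b\perp H_{\nu_j}.
\]
We answer $b$.

Let $\omega$ be a candidate. As $B_\omega$ and $B_{\omega^*}$ agree on $V$, we have $b-b_\omega\perp V$. As $x_\omega-x_{\omega^*}\in H_{\nu_j}$, we also have
\[
b^Hx_\omega=b^Hx_{\omega^*}=b_{\omega^*}^Hx_{\omega^*}=w_j^Hy=b_\omega^Hx_\omega .
\]
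Replacing $B_\omega$ by $B_\omega+w_j(b-b_\omega)^H$ therefore preserves \eqref{eq:inv}, with the new answer included. There are $2n<2L$ updates in total, so the constants still depend only on $r$, $R$ and $L$.

\medskip\noindent\textbf{Choice of the unknown.}
Let $z$ be the output. Take one leaf extending each child of $\nu_n$. The $K$ corresponding points are at squared distance $2\tau_{n+1}^2$ from one another. Their mean squared distance to $z$ is at least their variance, which is $(1-1/K)\tau_{n+1}^2$. Let $\gt=x_\omega$ be the farthest of them from $z$, and let $A=B_\omega$. By \eqref{eq:inv}, the method returns $z$ on this instance. By Lemma~\ref{lem:treeRIC}, $\delta_\Sigma(A^HA)\le\delta_1+O(\varepsilon)$. For $K$ large enough, independently of the method, this is at most $\delta$ and
\[
\|z-\gt\|\ge\sqrt{1-1/K}\;\tau_{n+1}\ge s^n\tau_1=s^n\|z_0-\gt\| .\qedhere
\]
\end{proof}

Theorem~\ref{th:lower} gives $E_n(\delta)\ge\min(1,\rho(\delta))^n$ for all $n$. For even $n$, the reverse inequality follows from Theorem~\ref{th:main} when $\delta<1/\sqrt2$, and by returning $z_0$ otherwise. This proves \eqref{eq:exact}.

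\begin{remark}
The model above is homogeneous, as assumed in \cite{TAG}. Adding a coordinate on which both $A$ and the model vanish gives $m<N$. Since $r$ and $R$ do not depend on $n$, the ratio $\|z_0-\gt\|/\|\gt\|$ is bounded below independently of $n$. The bound on the rate therefore also applies to methods started at $0$.
\end{remark}

\section{Application to sparse recovery}\label{sec:sparse}

A particular model can allow more than the worst case. We now take $\Sigma=\Sigma_k$, the set of vectors with at most $k$ nonzero entries, and we set
\[
\sigma=1+\sqrt2,\qquad C=\sigma+1=\sqrt2\,\sigma,\qquad\gamma^2=\frac\sigma2 .
\]
Note that $\gamma^2-1=1/(2\sigma)$.

\subsection{A shrinkage operator for sparse vectors}

For $0\le a\le2\sqrt2$, set $\eta(a)=f(a)=a^2/4$. For $a\ge2\sqrt2$, set
\[
\eta(a)=a-s,\qquad f(a)=C-\frac{\sigma^2s^2}{2\sqrt2},\qquad\text{where }s=\frac{\sqrt{a^2+8}-a}{\sqrt2}.
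\]
On the second interval $s$ decreases from $2/\sigma$ to $0$. Hence $\eta$ and $f$ are continuous, and $f$ increases strictly from $0$ to its limit $C$.

If $z\in\Sigma_k$, we put $D_k(z)=z$. Otherwise there is a unique $\lambda>0$ such that $\sum_if(|z_i|/\lambda)=Ck$, and we put
\[
D_k(z)_i=\lambda\,\eta(|z_i|/\lambda)\,\frac{z_i}{|z_i|},
\]
with value $0$ when $z_i=0$. Computing $D_k$ thus amounts to solving one monotone scalar equation. Its output need not be sparse.

The analysis rests on two scalar inequalities. They involve the concave function
\[
G(F):=F\big(2\sigma-\max(2,F)\big)=\min\big(2\sqrt2F,\ F(2\sigma-F)\big),\qquad0\le F\le C .
\]

\begin{lemma}\label{lem:scalar}
Let $a\ge0$, $\eta=\eta(a)$ and $f=f(a)$. Then
\begin{equation}\label{eq:on}
\sigma^2(a-\eta)^2\le G(C-f).
\end{equation}
If $a>0$, then for all $F\in[0,C]$,
\begin{equation}\label{eq:off}
\frac{\eta^2}{f}\max(F,f)+f\big(2\sigma-\max(2,F)\big)\le\gamma^2a^2 .
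\end{equation}
\end{lemma}

\begin{proof}
\textbf{Case $a\le2\sqrt2$.} Write $a=2r$ with $0\le r\le\sqrt2$, so that $\eta=f=r^2$ and $a-\eta=r(2-r)$. Expanding gives
\begin{align*}
(C-r^2)(2\sigma-C+r^2)-\sigma^2r^2(2-r)^2&=(r-1)^2\big[\sigma^2\big(2-(r-1)^2\big)-(r+1)^2\big],\\
2\sqrt2\,(C-r^2)-\sigma^2r^2(2-r)^2&=\sigma(r-\sqrt2)^2\big[2+2\sqrt2\,r-\sigma r^2\big].
\end{align*}
The first bracket is nonnegative because $|r-1|\le1$ and $r+1\le\sigma$. The second is concave in $r$, with the positive values $2$ and $6-2\sigma$ at the endpoints. This proves \eqref{eq:on}. Since $\eta=f\le2$, the left side of \eqref{eq:off} is at most $2\sigma f=\gamma^2a^2$.

\medskip\noindent\textbf{Case $a>2\sqrt2$.} Here $f>2$ and $C-f<2$, so $G(C-f)=2\sqrt2(C-f)=\sigma^2s^2$. This is \eqref{eq:on}. From $s^2+\sqrt2\,as=4$ we get
\[
\eta s=2\sqrt2-\frac{\sigma s^2}{\sqrt2}=\frac{2f}{\sigma},\qquad\text{hence}\qquad\eta^2(C-f)=\sqrt2f^2 .
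\]
As a function of $F$, the left side of \eqref{eq:off} is constant on $[0,2]$ and convex on $[2,C]$. Its value at $F=2$ is $\eta^2+2\sqrt2f$. Its value at $F=C$ is $C\eta^2/f+\sqrt2f$, which is the same number. Finally, the inequality between arithmetic and geometric means gives
\[
\gamma^2a^2-\eta^2=\frac{\eta^2}{2\sigma}+\frac{\sigma s^2}{2}+\sigma\eta s\ge(1+\sigma)\eta s=2\sqrt2f .\qedhere
\]
\end{proof}

\begin{theorem}[Linear recovery of sparse vectors]\label{th:sparse}
For all $1\le k\le N$, the map $D_k$ is a $\gamma$-denoiser for $\Sigma_k$. Consequently, if $\delta_{\Sigma_k}(\mu A^HA)\le\delta$ and $y=A\gt$ with $\gt\in\Sigma_k$, the iterates $x_{n+1}=T(D_k(x_n))$ satisfy
\[
\|x_n-\gt\|\le(\gamma\delta)^n\|x_0-\gt\| .
\]
They converge linearly as soon as $\delta<1/\gamma=\sqrt{2\sqrt2-2}$.
\end{theorem}

\begin{proof}
By \eqref{eq:onestep}, it suffices to prove the first claim. Let $x\in\Sigma_k$ and $u=D_k(z)$. If $z\in\Sigma_k$, then $\sn{u-x}=\|z-x\|$. Otherwise we rescale $z$ and $x$ so that $\lambda=1$. Let $f_i=f(|z_i|)$, and let $S$ be a set of $k$ indices containing the support of $x$. Since $\sum_if_i=Ck$, we can define
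\[
F:=\frac1k\sum_{i\notin S}f_i=\frac1k\sum_{i\in S}(C-f_i)\in(0,C].
\]
Set $p_i=1$ for $i\in S$ and $p_i=f_i/\max(F,f_i)$ for $i\notin S$. Then $0\le p_i\le1$ and $\sum_ip_i\le2k$.

If $w$ is admissible in the definition of the secant norm, any $2k$ of the numbers $|w_i|^2$ have sum at most $1$. Hence $\sum_ip_i|w_i|^2\le1$. The Cauchy--Schwarz inequality with weights $p_i$ gives
\[
\sn{u-x}^2\le\sum_{i\in S}|u_i-x_i|^2+\sum_{i\notin S,\ z_i\ne0}\frac{|u_i|^2}{f_i}\max(F,f_i).
\]
Since $\gamma^2/(\gamma^2-1)=\sigma^2$, Young's inequality gives $|u_i-x_i|^2\le\gamma^2|z_i-x_i|^2+\sigma^2|z_i-u_i|^2$. By \eqref{eq:on} and the concavity of $G$, the first sum is therefore at most
\[
\gamma^2\sum_{i\in S}|z_i-x_i|^2+kG(F).
\]
By \eqref{eq:off}, the second sum is at most
\[
\gamma^2\sum_{i\notin S}|z_i|^2-kG(F).
\]
Adding the two bounds gives $\sn{u-x}^2\le\gamma^2\|z-x\|^2$.
\end{proof}

\subsection{An optimality result for the recovery threshold}

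\begin{theorem}[Optimality of the sparse threshold]\label{th:sparselower}
For every $\delta>1/\gamma$ there is $c>0$ with the following property. Let $1\le n\le ck$ and $N=\lfloor Ck\rfloor$. For every first-order method with $n$ rounds, there are a nonzero $\gt\in\Sigma_k\subset\bC^N$ and a matrix $A$ of rank $N-1$ with $\delta_{\Sigma_k}(A^HA)\le\delta$ such that the output $z$ on $y=A\gt$ satisfies $\|z-\gt\|\ge\frac45\|\gt\|$.
\end{theorem}

\begin{proof}
Let $d=4n+3$ and $\varepsilon=d/k\le7c$, where $c$ is small. Give $y=\frac{k-d}{N}\mathbf 1$ to the method, where $\mathbf 1$ is the all-ones vector, and answer every query as if $A$ were the identity. Let $z$ be the output.

Consider the polytope of all $x\in[0,1]^N$ such that $x-y$ is orthogonal to $\mathbf 1$, to $z$ and to the $2n$ queries. It contains $y$ and is cut out of the cube by at most $d$ real equations. It therefore has a vertex $\gt$ with at most $d$ entries outside $\{0,1\}$. The entries of $\gt$ sum to $k-d$, so between $k-2d$ and $k-d$ of them equal $1$. In particular $\gt\in\Sigma_k$.

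Let $h=\gt-y$. Up to $O(\varepsilon k)$ exceptions of modulus at most $1$, the vector $h$ has $k$ entries equal to $\sigma/C+O(\varepsilon)$ and $\sigma k$ entries equal to $-1/C+O(\varepsilon)$. Here the constants are absolute. Writing $\|h\|_{(2k)}$ for the Euclidean norm of the $2k$ entries of largest modulus, we get
\[
\frac{\|h\|^2}{k}=\frac{\sigma^2+\sigma}{C^2}+O(\varepsilon)=\frac1{\sqrt2}+O(\varepsilon),\qquad
\frac{\|h\|_{(2k)}^2}{\|h\|^2}=\frac{\sigma^2+1}{\sigma^2+\sigma}+O(\varepsilon)=\frac1{\gamma^2}+O(\varepsilon).
\]
The orthogonal projector $A=I-hh^H/\|h\|^2$ fixes all the queries and satisfies $A\gt=y$. The method thus returns $z$ on this instance. We have $\delta_{\Sigma_k}(A^HA)=\|h\|_{(2k)}/\|h\|$, which is at most $\delta$ for small $c$. Finally, $h^H(\gt-z)=\|h\|^2$, so $\|z-\gt\|\ge\|h\|$. As $\|\gt\|^2\le k$ and $1/\sqrt2>16/25$, the result follows for small $c$.
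\end{proof}

In particular, no constant smaller than $\gamma$ can hold for denoisers of all the models $\Sigma_k$.

\subsection{Discussion}\label{sec:disc}

The iteration of Theorem~\ref{th:sparse} is a method of averaged directions in the sense of \cite[Section 4]{TAG}, with regularizing direction $(I/\mu-A^HA)(x-D_k(x))$. For $3\le k<N$, its guarantee is better than \eqref{eq:TAG} for every projection onto $\Sigma_k$. The near-optimality of hard thresholding found in \cite{TAG} is thus due to the requirement that the projection take its values in the model.

The RIC of Definition~\ref{def:ric} is more demanding than the classical RIP constant, which only controls $\langle s,Ms\rangle$. For $\Sigma_k$, the squared Frobenius norm of $M$ is at least $N-m$ and at most $N\delta^2$, so $m\ge(1-\delta^2)N$. The condition for hard thresholding in \cite{TAG} therefore requires $m>0.618N$, and that of Theorem~\ref{th:sparse} requires $m>0.171N$. We claim no improvement under the classical RIP alone.

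The value $1/\gamma$ agrees with the theory of $\ell^1$ minimization. Let $Q$ be the orthogonal projector onto $(\ker A)^\perp$. Since $(I-Q)M=I-Q$, we have $(1-\delta^2)\|s\|^2\le\|Qs\|^2\le\|s\|^2$ for $2k$-sparse $s$. After rescaling, $Q$ has classical RIP constant at most $\delta^2/(2-\delta^2)$. This is below the sharp $\ell^1$ bound $1/\sqrt2$ of \cite{CZ,DG} exactly when $\delta<1/\gamma$. Those results describe the minimizer of a convex program. Theorem~\ref{th:sparse} reaches the same threshold with an explicit dimension-free contraction at each gradient step, without forming $Q$.

\section{Conclusion}

Under the restricted isometry hypothesis of \cite{TAG}, the optimal worst-case linear rate of deterministic first-order recovery is $\delta/\sqrt{1-\delta^2}$. It is attained with one orthogonal projection for every two gradients. The rate $\delta\beta$ can be improved on every model, and for sparse vectors the exact threshold for a dimension-free rate is $\sqrt{2\sqrt2-2}$.

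Several questions remain open. Our lower bounds do not cover randomized methods. We have not determined the optimal rate for sparse vectors below the threshold, nor the threshold for low-rank matrices. It would also be useful to know whether learned projections are close enough to orthogonal projections to benefit from the iteration \eqref{eq:alg}.

\end{document}
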